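# A short derivation of the pure-strategy equilibria of trade among partially moral agents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rivero-Wildemauwe (2025) characterises the pure-strategy equilibria of a simultaneous-offer trading game between two agents who choose before learning their roles and share a degree of Kantian morality strictly between zero and one. I give a short, self-contained proof of that characterisation, covering complete information, two privately known valuations and two privately known qualities. When every trade is desirable, every pure equilibrium is efficient, although under adverse selection one exists only if expected quality is high enough. When trading the low quality destroys surplus, efficient equilibria require enough morality as well as enough expected quality. The original argument examines the possible patterns of trade one at a time. I show directly that the two agents make the same offer in the uninformed role, after which one best-reply calculation per model yields all pure equilibria.

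**JEL codes:** C72; C78; D82; D91

**Keywords:** bilateral trade; *homo moralis*; adverse selection; Veil of Ignorance

## 1 Introduction

Private information can prevent a buyer and a seller from making an exchange that would benefit both (Akerlof, 1970; Myerson and Satterthwaite, 1983). Rivero-Wildemauwe (2025), henceforth RW, asks how much of this loss remains when traders have the *homo moralis* preferences of Alger and Weibull (2013). Such a trader puts weight $\kappa$ on the payoff she would earn if her partner used her own strategy.

RW's main result describes the pure-strategy equilibria for $\kappa\in(0,1)$ and is stated in his Propositions 2.2, 3.3, 4.3 and 4.5. If all exchanges create surplus, any such degree of morality removes every inefficient equilibrium. If the low quality costs more than it is worth, three kinds of equilibria remain, each in an explicit region of the parameter space.

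Here I give a simpler proof of this result, including the equilibrium prices and the exact regions. The difficulty is that morality ties what an agent does as *Seller* to what she does as *Buyer*, so the two markets cannot be solved separately. RW therefore goes through the combinations of outcomes in the two markets. This takes five lemmas under complete information, ten with private valuations and seventeen with an undesirable low quality. In the version I consulted, the appendix has no separate proof for a desirable low quality. I know of no other proof of the result.

The argument below does not enumerate outcomes. Each agent names a single number in her uninformed role: a price when valuations are private, and an acceptance threshold when quality is private. I show that the two agents name the same number. With private valuations this yields full trade at once, and complete information is the one-state case. With private quality, one calculation then covers desirable and undesirable trade together.

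This paper belongs to the literature on strategic interaction among moral agents. Alger and Weibull (2017) contrast moralists and altruists in public goods, repeated and coordination games. Juan-Bartroli and Karagözoğlu (2024) bring moral preferences into the demand game of Nash (1953). Alger and Rivero-Wildemauwe (2024) examine the sale of lemons under role uncertainty in the laboratory.

The closest work is RW, to whom the model, the results and the cut-off values are due. The device of moving a price and a threshold together, and the deviations that determine the price bounds in Section 4, also appear in his proofs. Lemma 2.1 adapts the familiar no-slack argument for demand games, and comparing a strategy with imitation of the opponent is standard in symmetric games. My contribution is the reduction to a common offer and the joint treatment that it permits.

Section 2 sets out the model and the complete information benchmark. Sections 3 and 4 deal with private valuations and private quality, and Section 5 concludes. Proofs are in the Appendix and use no outside results.

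## 2 Framework

A fair coin makes one of two players the *Seller* and the other the *Buyer*, which gives two contingent markets. Independently, a state $Q$ is drawn from a finite set with probability $\lambda_Q>0$. It determines the *Seller*'s cost $r_Q$, the *Buyer*'s valuation $v_Q$ and the surplus $g_Q=v_Q-r_Q$.

Before the coin is tossed, Player $i$ chooses prices $p_{iQ}\ge0$ and thresholds $t_{iQ}\ge0$. In a role that does not observe the state, she chooses a single number for all $Q$. The item is sold, at the *Seller*'s price, exactly when that price is at most the *Buyer*'s threshold. With $j$ denoting $i$'s partner, define

$$
\begin{aligned}
S_i&=\sum_Q\lambda_Q\,\mathbf 1\{p_{iQ}\le t_{jQ}\}\,(p_{iQ}-r_Q),\\
B_i&=\sum_Q\lambda_Q\,\mathbf 1\{p_{jQ}\le t_{iQ}\}\,(v_Q-p_{jQ}),\\
M_i&=\sum_Q\lambda_Q\,\mathbf 1\{p_{iQ}\le t_{iQ}\}\,g_Q .
\end{aligned}
$$

Player $i$'s expected material payoff is $(S_i+B_i)/2$. It would be $M_i/2$ if her partner copied her. Her utility gives these two quantities weights $1-\kappa$ and $\kappa$, and so equals $\frac{1-\kappa}{2}V_i$, where

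$$
V_i=S_i+B_i+kM_i,\qquad k=\frac{\kappa}{1-\kappa}. \tag{1}
$$

Unless stated otherwise, both players have the same $\kappa\in(0,1)$, so $k>0$. *Equilibrium* always means Nash equilibrium in pure strategies. An outcome is *efficient* if it maximises surplus in both markets. I write $x^+=\max\{x,0\}$, and $\varepsilon$ is always a sufficiently small positive number.

Since acceptance is a weak inequality and strategies have finitely many entries, **raising one's thresholds or lowering one's prices by $\varepsilon$ does not change which trades actually occur**. I use this fact throughout. Its first consequence is that sellers leave no money on the table.

**Lemma 2.1.** *In equilibrium, any price at which a player actually sells is equal to one of her partner's thresholds.*

### 2.1 Benchmark: Complete information

Suppose there is a single state, with $0\le r<v$.

**Proposition 2.2** (RW, Proposition 2.2). *Let $\kappa\in(0,1)$. The equilibria of the complete information game are exactly the profiles with $p_1=p_2=t_1=t_2\in[r,v]$.*

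RW adds that one moral player is enough to secure trade in both markets. This is true when a selfish player trades whenever she is indifferent, which is the convention in his best-reply correspondences. Appendix A proves it and shows that the convention is needed.

## 3 Asymmetric information: Private valuations

Now let $Q\in\{h,l\}$, with $\lambda_h=\lambda\in(0,1)$ and $\lambda_l=1-\lambda$. The cost is $r$ in both states, and $0<r<v_l<v_h$. Only the *Buyer* observes $Q$, so a strategy is a triple $(p_i,t_{ih},t_{il})$.

**Proposition 3.1** (RW, Propositions 3.3 and 3.3\*). *Let $\kappa\in(0,1)$. In every equilibrium, both types of buyer are served in both markets. More precisely, a profile is an equilibrium if and only if $p_1=p_2=p\in[r,v_l]$ and, for each player $i$,*

$$
\min_Q t_{iQ}=p\qquad\text{and}\qquad \lambda_Q(t_{iQ}-r)\le p-r\quad\text{for all }Q. \tag{2}
$$

Condition (2) says that a *Seller* cannot profit from raising her price. Equilibria always exist and are efficient, and they give the two players the same utility.

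The intuition is that the agent with the weakly lower price can be moral almost for free. After shading her price, she can accept it herself without having to accept her partner's. Once prices are known to be equal, this applies to both agents, and accepting one's own price means accepting the other's.

## 4 Asymmetric information: Private quality

Keep the two states and $\lambda\in(0,1)$, but let only the *Seller* observe $Q$. A strategy is now $(p_{ih},p_{il},t_i)$. Assume throughout this section that

$$
0<r_l<r_h<v_h,\qquad 0<v_l<r_h. \tag{3}
$$

This allows $g_l$ to have either sign, and so includes both of RW's cases. The key step is the following.

**Lemma 4.1.** *Assume (3) and $\kappa\in(0,1)$. In every equilibrium, $t_1=t_2$.*

If thresholds differed, the agent with the lower one would gain by matching her partner's. She would then accept her own prices, and her additional purchases would not lose money on average.

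To describe the equilibria, put

$$
v_e=\lambda v_h+(1-\lambda)v_l,\qquad w=\lambda v_h+(1-\lambda)r_l,\qquad c_Q=r_Q-kg_Q .
$$

Here $v_e$ is the expected valuation, and $c_Q$ is the cost of selling quality $Q$ net of the moral value of the sale. Define two intervals, each understood to be empty if its left endpoint exceeds its right one:

$$
I_F=\Big[\max\{r_h,c_l\},\ v_e-k(1-\lambda)(r_l-v_l)^+\Big],\qquad
I_H=\Big[r_h,\ \min\{c_l,w\}\Big].
$$

**Proposition 4.2.** *Assume (3) and $\kappa\in(0,1)$. A profile is an equilibrium if and only if $t_1=t_2=p_{1h}=p_{2h}=t$ for some $t$ and, for each seller $j$, one of the following holds:*

- *Full trade: $p_{jl}=t$ and $t\in I_F$.*
- *High quality: $p_{jl}>t$ and $t\in I_H$.*

Both of RW's adverse selection results can be read off these intervals. In stating them I use $\lambda_e=(r_h-v_l)/(v_h-v_l)$, so that $v_e\ge r_h$ exactly when $\lambda\ge\lambda_e$. An equilibrium is of type $X/Y$ if the two markets have outcomes $X$ and $Y$.

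### 4.1 Desirable low quality

**Proposition 4.3** (RW, Proposition 4.3). *Let $\kappa\in(0,1)$ and $0<r_l<v_l<r_h<v_h$. The equilibria are exactly the profiles in which all prices and thresholds equal a common $t\in[r_h,v_e]$. They are all of type Full trade/Full trade, and they exist if and only if $\lambda\ge\lambda_e$.*

Every equilibrium is therefore efficient and symmetric, however small $\kappa$ is.

### 4.2 Undesirable low quality

When $v_l<r_l$, efficiency requires that only the high quality be traded. Define

$$
\lambda_1=\frac{r_h-r_l}{v_h-r_l},\qquad
\kappa_1=\frac{r_h-r_l}{r_h-v_l},\qquad
\kappa_2(\lambda)=\min\left\{\frac{v_e-r_l}{w-v_l},\ \frac{v_e-r_h}{w-r_h}\right\}\quad(\lambda\ge\lambda_e).
$$

These are RW's cut-offs, written in terms of $v_e$ and $w$.

**Proposition 4.4** (RW, Propositions 4.5 and 4.5\*). *Let $\kappa\in(0,1)$ and $0<v_l<r_l<r_h<v_h$. Only the following types of equilibria occur.*

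1. *High quality/High quality equilibria exist if and only if $\lambda\ge\lambda_1$ and $\kappa\ge\kappa_1$. Their trading prices form the interval $I_H$.*
2. *Full trade/Full trade equilibria exist if and only if $\lambda\ge\lambda_e$ and $\kappa\le\kappa_2(\lambda)$. Their trading prices form the interval $I_F$.*
3. *Equilibria with Full trade in one market and High quality in the other exist if and only if $\lambda\ge\lambda_e$ and $\kappa_1\le\kappa\le\kappa_2(\lambda)$. Their trading price is $c_l=(r_l-\kappa v_l)/(1-\kappa)$.*

Morality raises the effective cost $c_l$ of selling a lemon. A lemon can be withheld at a price that covers the cost of the high quality only if $c_l\ge r_h$, which is the condition $\kappa\ge\kappa_1$.

The players obtain equal utility in the first two types of equilibrium, but not in the third. There, selling a lemon at $c_l$ adds nothing to utility, while buying one is a loss.

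## 5 Discussion

In both models the many possible patterns of trade collapse for the same reason: moral agents make the same offer in the uninformed role. An agent then faces, as an informed trader, the same terms in her actual market as in her hypothetical one. This is why the surplus she cares about morally coincides with the surplus her decisions actually generate.

The argument also shows that the two adverse selection results are a single result. The sign of $g_l$ decides whether $c_l$ lies below or above $r_l$, and with it whether morality encourages or discourages the sale of the low quality.

As in RW, the analysis is confined to pure strategies and to threshold acceptance rules. I have not revisited his separate comparisons with selfish, fully Kantian or altruistic pairs of agents, on which the characterisation does not depend.

## A Appendix to Section 2

**Proof of Lemma 2.1.** Suppose $i$ sells at a price $p$ that is not one of $j$'s thresholds. Let her replace every entry of her strategy that equals $p$, whether price or threshold, by $p+\varepsilon$. The order among her own entries is preserved, so $M_i$ is unchanged. Her purchases are unchanged. She makes the same sales, because $p$ is not a threshold of $j$, and her revenue rises. This is a profitable deviation. ∎

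**Proof of Proposition 2.2.** The proof in Appendix B applies equally to a single state, with $v_l=v$ and $r\ge0$. For $p\ge r$, condition (2) then reduces to $t_i=p$. ∎

**Remark (one moral player).** Nothing else in the paper uses this remark. Under complete information, let Player 1 have $\kappa\in(0,1)$, and let Player 2 have $\kappa=0$ and trade when indifferent. In equilibrium, Player 2 then sells if and only if $t_1\ge r$, and buys if and only if $p_1\le v$.

I claim that both inequalities hold. By setting her price and threshold at a common $z\in[r,v]$, Player 1 secures $S_1\ge0$, $B_1\ge0$ and $M_1=v-r$.

- Suppose $t_1<r$, so $B_1=0$. If $p_1<r$, then $S_1<0$ and $z=r$ is strictly better. Otherwise $M_1=0$ and $z=\min\{p_1,v\}$ is strictly better.
- Suppose $t_1\ge r$ and $p_1>v$, so $S_1=0$. If $t_1>v$, then Player 2 charges $t_1$, so $B_1<0$ and $z=v$ is strictly better. Otherwise $M_1=0$ and $z=t_1$ is strictly better.

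Hence trade occurs in both markets. Without the tie-breaking convention, any profile with $p_1=t_1=t_2=r$ and $p_2>v$ is an equilibrium in which Player 2 does not sell.

## B Appendix to Section 3

**Proof of Proposition 3.1.** Let $W=\sum_Q\lambda_Qg_Q>0$ be the largest possible surplus in a market. Take an equilibrium and label the players so that $p_1\le p_2$.

*(1) All of Player 1's thresholds are at least $p_1$, so $M_1=W$.* If $t_{1Q}<p_1$, let her move both $p_1$ and $t_{1Q}$ to $p_1-\varepsilon$. Her type $Q$ still rejects $p_2$, so the actual trades are the same. She loses at most $\varepsilon$ in revenue and gains at least $k\lambda_Qg_Q$ from the moral term.

*(2) Prices are equal.* Suppose $p_1<p_2$. Player 2 has no threshold in $[p_1,p_2)$, since raising it to $p_2$ would increase $M_2$ and change nothing else. By Lemma 2.1, Player 1 therefore sells nothing. All of Player 2's thresholds are thus below $p_1$, and $B_2=M_2=0$.

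Moreover $B_1\ge0$, because Player 1 could set all her thresholds at $p_1$, buy nothing and keep $M_1=W$. As $S_2+B_1$ is the surplus in the market where Player 2 sells,

$$
V_2=S_2\le S_2+B_1\le W .
$$

But copying Player 1's strategy would give Player 2 the payoff $(1+k)M_1=(1+k)W$, a contradiction.

*(3) Best replies.* Since $p_1=p_2=p$, step (1) applies to both players. All thresholds are at least $p$, so there is full trade. Such a profile is an equilibrium if and only if $p\le v_l$ and, for each $i$, the price $p$ maximises $S_i$ against her partner's thresholds.

These conditions are sufficient, because they make $S_i$, $B_i$ and $M_i$ all maximal given the partner's strategy. They are also necessary. If $p>v_l$, moving $p_i$ and $t_{il}$ to $p-\varepsilon$ gains $\lambda_l(p-v_l)-\varepsilon>0$. And a player can switch to any other price without affecting $B_i$ or $M_i$, by raising her thresholds as needed.

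Finally, the price $p$ earns $p-r$. The only alternatives worth checking are a price that nobody accepts, which earns $0$, and the partner's thresholds. The lowest threshold earns $\min_Qt_{jQ}-r$, and a strictly higher one $t_{jQ}$ earns $\lambda_Q(t_{jQ}-r)$. Thus $p$ is optimal for both players exactly when $p\ge r$ and condition (2) holds. ∎

## C Appendix to Section 4

Once $i$'s threshold is fixed, her two prices enter $V_i$ separately. Say that pricing quality $Q$ at $p$ *yields*

$$
\mathbf 1\{p\le t_j\}(p-r_Q)+\mathbf 1\{p\le t_i\}\,kg_Q .
$$

Then $V_i$ is $B_i$ plus the expected yield, and in equilibrium each price maximises its yield. By Lemma 2.1, every equilibrium price of $i$ is at least $t_j$.

**Proof of Lemma 4.1.** Suppose $t_1<t_2$. Player 1's prices are at least $t_2$, so $M_1=0$. For each quality she takes the better of selling at $t_2$ and not selling, so $S_1=\sum_Q\lambda_Q(t_2-r_Q)^+$.

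Let $C=\{Q:t_1<p_{2Q}\le t_2\}$. For Player 2, the price $t_1$, a price in $(t_1,t_2]$ and a price above $t_2$ yield $t_1-r_Q+kg_Q$, $kg_Q$ and $0$, respectively. Hence

$$
Q\in C\ \Longrightarrow\ t_1\le r_Q\le v_Q,\qquad\qquad t_1<r_h\ \Longrightarrow\ h\in C. \tag{4}
$$

In particular, $C$ is $\emptyset$, $\{h\}$ or $\{h,l\}$.

Also $B_2\ge0$. Indeed, Player 2 could move her threshold and the prices of the qualities in $C$ to a common point of $(t_1,t_2)$. This would end her purchases and leave $S_2$ and $M_2$ unchanged.

Now let Player 1 raise her threshold to $t_2$. She additionally buys the qualities in $C$, at prices no higher than $t_2$. Her moral term $M_1$ becomes the surplus in the market where she sells, which is $S_1+B_2\ge S_1$. She therefore gains at least

$$
kS_1+\sum_{Q\in C}\lambda_Q(v_Q-t_2).
$$

This quantity is positive:

- If $t_2>r_l$, then $S_1>0$ and Player 2 buys the low quality at $t_2$, alone or along with the high one. So $B_2\ge0$ forces $t_2\le v_e<v_h$, and the sum is nonnegative for each of the three possible sets $C$.
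- If $t_2\le r_l$, then (4) gives $h\in C$ and $v_Q\ge r_Q\ge t_2$ for every $Q\in C$. Since $v_h>t_2$, the sum is positive.

The deviation is profitable, a contradiction. ∎

**Proof of Proposition 4.2.**

*(1) Candidates.* In equilibrium the thresholds have a common value $t$, and all prices are at least $t$. Pricing $Q$ at $t$ yields $t-c_Q=t-r_Q+kg_Q$, while pricing it higher yields $0$.

If $t<r_h$, a player can move her threshold and her high-quality price to $t+\varepsilon$. The yield of the high quality rises strictly, from $(t-r_h+kg_h)^+$ to $kg_h$, and nothing else changes. So $t\ge r_h>c_h$, and every equilibrium satisfies, for both $j$,

$$
t_j=p_{jh}=t\ge r_h,\qquad\text{and either}\quad p_{jl}=t\ge c_l\quad\text{or}\quad p_{jl}>t,\ \ t\le c_l . \tag{5}
$$

*(2) Best replies.* At any profile satisfying (5),

$$
V_i=B_i+\sum_Q\lambda_Q(t-c_Q)^+ .
$$

Consider an arbitrary deviation by $i$, and let $\tau$ be its threshold.

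If $\tau\ge t$, the only purchase she can add is the low quality at a price above $t>v_l$, which is a loss. A price at most $t$ yields at most $t-c_Q$. A higher price yields at most $kg_Q^+$, and $kg_Q^+\le(t-c_Q)^+$ because $t\ge r_Q$. So the deviation is not profitable.

If $\tau<t$, she buys nothing and quality $Q$ yields at most $t-r_Q+kg_Q^+$. She approaches both bounds as $\tau\uparrow t$, by pricing $Q$ at $\tau$ if $g_Q>0$ and at $t$ otherwise.

For the high quality this bound equals her current yield $t-c_h$. Hence $i$ is best replying if and only if

$$
B_i\ \ge\ (1-\lambda)\big[\,t-r_l+kg_l^+-(t-c_l)^+\big]. \tag{6}
$$

*(3) Reading off (6).* If $p_{jl}=t\ge c_l$, then $B_i=v_e-t$ and the bracket equals $k(r_l-v_l)^+$. So (6) says $t\le v_e-k(1-\lambda)(r_l-v_l)^+$. Together with (5), this is $t\in I_F$.

If $p_{jl}>t$ and $t\le c_l$, then $c_l\ge r_h>r_l$, so $g_l<0$ and the bracket equals $t-r_l$. As $B_i=\lambda(v_h-t)$, condition (6) says $t\le w$. Together with (5), this is $t\in I_H$. ∎

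**Proof of Proposition 4.3.** Here $c_l<r_l<r_h$, so $I_H=\emptyset$ and $I_F=[r_h,v_e]$. Apply Proposition 4.2. ∎

**Proof of Proposition 4.4.** By Proposition 4.2, the trading prices of the three types form the sets $I_H$, $I_F$ and $I_H\cap I_F$, and there are no other types. Put $d=r_l-v_l>0$, so that $c_l=r_l+kd$ and $w=v_e+(1-\lambda)d$. For $a\ge0$ and $b>0$, the inequality $kb\le a$ is equivalent to $\kappa\le a/(a+b)$, and likewise with both inequalities reversed.

1. $I_H$ is nonempty if and only if $w\ge r_h$ and $kd\ge r_h-r_l$. These conditions are $\lambda\ge\lambda_1$ and $\kappa\ge\kappa_1$.

2. $I_F$ is nonempty if and only if $k(1-\lambda)d\le v_e-r_h$ and $k(2-\lambda)d\le v_e-r_l$. The first inequality forces $\lambda\ge\lambda_e$. Given this, the two are equivalent to $\kappa\le(v_e-r_h)/(w-r_h)$ and $\kappa\le(v_e-r_l)/(w-v_l)$, that is, to $\kappa\le\kappa_2(\lambda)$.

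3. The only possible common point of $I_H$ and $I_F$ is $c_l$. It lies in $I_F$ if and only if $c_l\ge r_h$ and $I_F\ne\emptyset$. In that case $c_l\le v_e<w$, so it lies in $I_H$ as well. By the previous two items, this happens exactly when $\kappa\ge\kappa_1$, $\lambda\ge\lambda_e$ and $\kappa\le\kappa_2(\lambda)$. ∎
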